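# Tailored ensembles attain the optimal scaling of dynamic range in saturating excitatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the largest range of intensities encoded by saturating recurrent excitation scales with network size. We consider $N$ stochastic binary neurons without refractoriness or spontaneous activity. All receive Poisson input at the same rate, and their activation probabilities are increasing and submodular in the set of active neurons. Topology, weights and tuning are arbitrary. If the symmetries of the network divide its neurons into $K$ types, we prove that an ideal observer of one stationary activity pattern can detect a doubling of the input, at fixed error probability, over at most $O(K\log^2N)$ octaves. For $K\le N^{1-\alpha}$ with fixed $\alpha>0$, an ensemble of $K$ uncoupled branching networks with static weights attains this order. Within this class, covering $D$ octaves takes $e^{\Theta(\sqrt D)}$ neurons of a single type, but only $O(D)$ neurons in an ensemble.

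---

Perception spans many more decades of stimulus intensity than the response of a single sensory neuron. This mismatch is known as the dynamic range problem [1]. Recurrent excitation is one candidate solution. It amplifies weak input more than strong input, and the resulting dynamic range peaks at criticality [2].

Much is known about the dynamic range of particular architectures. It depends on the degree distribution [3], on the diversity of thresholds [4] and on modular hierarchy [5]. A finite observation time moves the best tuning away from criticality [6]. Zierenberg, Wilting, Priesemann and Levina [7] found that coalescence pins the discriminable interval of a fully connected branching network. They shifted this interval by compensating coalescence, and proposed to cover a broad range with an ensemble of differently tuned networks. These studies use mean-field theory and simulation. They leave open whether an ensemble is needed at all, and whether coupling its members could do substantially better.

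In this letter, we answer both questions, up to constant factors, for uniformly driven excitatory networks with saturating activation. First, we bound the dynamic range of every such network by the numbers of its neurons and cell types. Second, we construct an uncoupled ensemble that matches the bound when the number of types is at most $N^{1-\alpha}$. Last, we show that inhibition can break the bound. Complete proofs are in the Supplemental Material.

Our model is a set $V$ of $N$ binary neurons in discrete time, each driven by Poisson input of rate $h$. Given the set $Y_t$ of active neurons, the neurons update independently with
$$P(x\in Y_{t+1}\mid Y_t)=1-e^{-h}\,[1-f_x(Y_t)]. \tag{1}$$
We call the network *saturating excitatory* if every $f_x:2^V\to[0,1]$ has $f_x(\emptyset)=0$ and is increasing and submodular:
$$0\le f_x(B\cup\{a\})-f_x(B)\le f_x(A\cup\{a\})-f_x(A)\qquad (A\subseteq B). \tag{2}$$
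Equation (2) expresses coalescence: an additional spike has less effect when more neurons are already active. The class contains

- branching networks on any directed graph with any weights $w_{xy}\in[0,1]$, where $f_x(Y)=1-\prod_{y\in Y}(1-w_{xy})$;
- the coalescence-compensating network of Ref. [7], where $f_x(Y)=m|Y|/N$ with $m<1$;
- networks with $f_x(Y)=F_x(\sum_{y\in Y}w_{xy})$, for nonnegative weights and increasing concave $F_x$ with values in $[0,1]$ and $F_x(0)=0$.

We define cell types by symmetry. A symmetry is a permutation $g$ of $V$ with $f_{gx}(gY)=f_x(Y)$ for all $x$ and $Y$. Two neurons have the same *type* if a symmetry maps one to the other. A *homogeneous* network has one type. Examples are the networks of Ref. [7], periodic lattices and symmetric modular hierarchies. An ensemble of $K$ homogeneous networks has at most $K$ types.

We measure dynamic range by counting the octaves that an ideal observer can discriminate, in the spirit of Ref. [6]. For $h>0$, let $\pi_h$ be the stationary law of $Y_t$ and let $r_x(h)$ be the stationary probability that $x$ is active. For $\ell\in\mathbb Z$, let $d_\ell$ be the total variation distance between $\pi_{2^\ell}$ and $\pi_{2^{\ell+1}}$. The best test between these two equally likely inputs, based on one activity pattern, has error probability $(1-d_\ell)/2$. For $0<\delta<1$ we set
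$$D_\delta=\#\{\ell:\ d_\ell>\delta\}. \tag{3}$$
Each octave is about 3 dB. Thus $D_\delta$ measures the union of all discriminable intervals. Unlike the distance between the 10% and 90% points of the response, it gives no credit for plateaus between them.

Our main result holds uniformly in the weights, however weak they are and however long activity persists.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every saturating excitatory network (1) with $N$ neurons and $K$ types, and every $0<\delta<1$, there is a set $\mathcal L\subset\mathbb Z$ with $|\mathcal L|\le CK\log^2(2N/\delta)$ such that*
$$\sum_{\ell\notin\mathcal L}d_\ell\ \le\ \sum_{\ell\notin\mathcal L}\ \sum_{x\in V}\left[r_x(2^{\ell+1})-r_x(2^\ell)\right]\ \le\ \delta. \tag{4}$$
*In particular, $D_\delta\le CK\log^2(2N/\delta)$.*

The theorem also constrains mean firing rates. A Weber–Fechner response, which rises from 0.1 to 0.9 by equal amounts per octave, can extend over at most $O(K\log^2 2N)$ octaves. Longer observation helps little: access to all spikes in $\tau$ consecutive time steps changes the bound on $D_\delta$ only to $O(K\log^2(2N/\delta)+\log\tau)$ (Supplemental Material S3).

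A tailored ensemble reaches the same scaling without any coupling between its members.

**Theorem 2.** *There is an absolute constant $c>0$, and for each $0<\delta<1$ a number $n_0(\delta)$, with the following property. If $N/K\ge n_0(\delta)$, there is an ensemble of $K$ uncoupled homogeneous branching networks, with static symmetric weights and at most $N$ neurons in total, such that $d_\ell>\delta$ for at least $cK\log^2(N/K)$ consecutive values of $\ell$.*

Together, the two theorems give a scaling law. Fix $\delta$ and $\alpha>0$, and maximize over saturating excitatory networks with at most $N$ neurons and at most $K$ types. For large $N$,
$$\max D_\delta=\Theta\!\left(K\log^2N\right),\qquad 1\le K\le N^{1-\alpha}. \tag{5}$$
In this regime, coupling between types and adaptive weights compatible with Eq. (2) gain at most a constant factor over a static ensemble. The smallest homogeneous network that covers $D$ octaves has $e^{\Theta(\sqrt D)}$ neurons. Theorem 2 with bounded $N/K$ covers them with $O(D)$ neurons.

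The upper bound comes from counting the timescales on which undriven activity decays. The response at input $h$ probes times within a polynomial factor in $N$ of $1/h$ (S1). We divide time into levels separated by such a factor, so that one level spans $O(\log N)$ octaves. Between levels, groups of neurons that sustain activity can merge, lose their phase relations or die. Symmetry allows substantial changes of this kind at only $O(K\log N)$ levels (S2). Away from those levels the activity is almost constant, however long the gap between them (S3).

The lower bound comes from a hierarchy of timescales inside each member of the ensemble (S4). A member consists of identical hypercubes whose weights fall steeply from one direction to the next. Each of the $\Theta(\log N)$ directions extends the lifetime of activity by a power of $N$. It thereby adds $\Theta(\log N)$ discriminable octaves.

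Several ingredients have precedents. The preservation of submodularity by spreading dynamics is due to Mossel and Roch [8]. Our Lemma 1 is in the spirit of the Aizenman–Kesten–Newman bound for clusters that touch without merging [9]. The overlap counts in S2 and S3 adapt Freiman's small-doubling argument [10]. The closest rigorous results on general graphs that we know establish metastability of the contact process with a uniform infection rate above the one-dimensional critical value [11, 12]. We borrow their regeneration argument in S4, where the construction resembles hierarchical contact processes [13].

Our results identify which resources can solve the dynamic range problem in this setting. Additional cell types extend the range linearly, whereas additional neurons extend it only polylogarithmically. Negative feedback is a different resource: it lets a homogeneous network discriminate $N-O(1)$ octaves (S5). The theorems do not cover refractoriness, supralinear integration, spontaneous activity or unequal input rates. Types refer to exact symmetries, so a network with quenched disorder may have $N$ of them. Finally, Eq. (5) is asymptotic. We do not determine its prefactor, and our constants are too crude for numerical predictions at biological network sizes.

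---

# Supplemental Material

Times are integers, intervals of times contain only integers, and constants in $O(\cdot)$ are absolute.

## S1. The response is controlled by lineages of undriven activity

We construct all processes from independent uniform variables $U_{x,t}\in(0,1)$ by setting
$$Y_{t+1}=\phi_t(Y_t),\qquad \phi_t(Y)=\{x:\ U_{x,t}<g_x(Y)\},\qquad g_x=1-e^{-h}(1-f_x).$$
This coupling is increasing in the initial set and in $h$. For $h>0$, the state $V$ can be reached from every state in one step, so the law of $Y_t$ converges to a unique $\pi_h$. The coupling gives the first inequality in Eq. (4).

Submodularity propagates in time [8]. We include the short argument for our setting. Let $\psi$ be increasing and submodular. For $y\in[0,1]^V$, let $\Psi(y)$ be the mean of $\psi$ on a random set containing each $x$ independently with probability $y_x$. All first derivatives of $\Psi$ are nonnegative and all second derivatives are nonpositive. For $A\subseteq B$, the vectors $v_A=g(A\cup\{a\})-g(A)$ and $v_B$ satisfy $v_A\ge v_B\ge0$. Hence
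$$\Psi(g(B)+v_B)-\Psi(g(B))\le\Psi(g(A)+v_B)-\Psi(g(A))\le\Psi(g(A)+v_A)-\Psi(g(A)).$$
By induction, for a target neuron $z$ and a final time $T$, the functions
$$\psi_i(Y)=P(z\in Y_T\mid Y_i=Y)$$
are increasing and submodular. We write $\nabla_b\psi_i(Y)=\psi_i(Y\cup\{b\})-\psi_i(Y)$.

The first lemma says that, at most times, adding a spike that the network could have produced itself barely affects the distant future.

**Lemma 1.** *Let $h\ge0$ and start from any set. Fix $b\in V$, $s\ge0$ and $q>0$, and let $F_i$ be the event that $P(b\in Y_i\mid Y_{i-s})\ge q$. For every $I\subseteq[s,T]$,*
$$\sum_{i\in I}E\left[1_{F_i}\nabla_b\psi_i(Y_i)\right]\le\sqrt{s|I|/q}. \tag{S1}$$

*Proof.* Condition on $Y_{i-s}$ and let $X=1_{\{b\in Y_i\}}$. Both $X$ and $\psi_i(Y_i\cup\{b\})$ are decreasing functions of the independent variables $U$. Harris' inequality [14] states that two such functions have nonnegative covariance. Also $X\,\nabla_b\psi_i(Y_i)=0$. Therefore, with all moments conditional,
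$$\operatorname{Cov}(\psi_i(Y_i),X)\ge E[X]\;E[\nabla_b\psi_i(Y_i)].$$
On $F_i$, Cauchy–Schwarz gives $E[\nabla_b\psi_i(Y_i)]\le\sqrt{\operatorname{Var}\psi_i(Y_i)/q}$.

The sequence $\psi_i(Y_i)$ is a martingale in $[0,1]$. Each of its increments contributes to at most $s$ of these conditional variances, so their expectations sum to at most $s$. A second application of Cauchy–Schwarz proves (S1). ∎

For the undriven network, $h=0$, define
$$G_t(a,b)=P(b\in Y_t\mid Y_0=\{a\}),\qquad \rho_z(t)=P(z\in Y_t\mid Y_0=V).$$
The process started from $V$ is stochastically decreasing in time. Monotonicity also gives $G_{s+t}(a,c)\ge G_s(a,b)G_t(b,c)$, which we use without further mention.

Lemma 1 shows that a weak connection transmits activity if it is tried often. If $G_s(a,b)\ge q$ and $I\subseteq[0,\sigma]$, then
$$\sum_{i\in I}G_i(x,a)\,G_{\sigma-i}(b,z)\le|I|\,G_{\sigma+s}(x,z)+\sqrt{s|I|/q}. \tag{S2}$$
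To see this, start from $\{x\}$ and take $T=\sigma+s$. The event $a\in Y_i$ implies $F_{i+s}$, and always $G_{\sigma-i}(b,z)\le\psi_{i+s}(Y_{i+s})+\nabla_b\psi_{i+s}(Y_{i+s})$. Multiply by $1_{\{a\in Y_i\}}$, take expectations and sum over $I$.

Lemma 1 also ties the response to the relaxation curve. For $h>0$ and $T\ge1$,
$$\rho_z(T)-\frac{N}{\sqrt{(1-e^{-h})T}}\ \le\ r_z(h)\ \le\ \rho_z(T)+NhT. \tag{S3}$$
For the upper bound, the driven process started from $V$ dominates $\pi_h$. It differs from the undriven one by time $T$ with probability at most $NhT$. For the lower bound, start the driven process from $\emptyset$, so that $E\psi_i(Y_i)\le r_z(h)$. Submodularity gives
$$\rho_z(T)\le\psi_i(V)\le\psi_i(Y_i)+\sum_b\nabla_b\psi_i(Y_i).$$
Average over $i\in[1,T]$ and apply (S1) with $s=1$ and $q=1-e^{-h}$.

We now set $h=0$ and assign ancestors to spikes. Choose a total order of $V$ at time 0. Given the order at time $t$ and $b\in\phi_t(V)$, the *parent* of $(b,t+1)$ is $(a,t)$, where $a$ is the last element of the shortest initial segment $B$ with $b\in\phi_t(B)$. At time $t+1$, order the neurons by the positions of their parents. Put those without parents last, and break ties by the previous order. A *lineage* is a sequence $(\gamma_i,i)$, over an interval of times, in which each point is the parent of the next.

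By construction, $\phi_t$ maps an initial segment to the set of its children, which is again an initial segment. Let $B$ be the set of neurons preceding $a$ at time $i$. Then $(a,i)$ is an ancestor of $(z,T)$ exactly when $z$ is activated at time $T$ from $B\cup\{a\}$ but not from $B$. Here a point counts as its own ancestor. Since $B$ is determined by the past,
$$P\big((a,i)\text{ is an ancestor of }(z,T)\mid\text{past at time }i\big)=\nabla_a\psi_i(B)\le G_{T-i}(a,z). \tag{S4}$$

Let $\Lambda_a(T)$ be the largest number of visits to $a$ by one lineage within $[0,T-1]$. Let $\lambda_a(T)$ be the maximum of $E\Lambda_a(T)/T$ over initial orders. It depends only on the type of $a$, and $\lambda_a(1)=1$. For positive integers $k$,
$$\lambda_a(kT)\le\lambda_a(T),\qquad \frac1T\sum_{t<T}G_t(a,a)\ge\frac{\lambda_a(T)^2}{2}. \tag{S5}$$
The first inequality follows by cutting time into blocks. For the second, a lineage with $\Lambda$ visits to $a$ contains at least $\Lambda^2/2$ ancestor–descendant pairs at $a$. By (S4), the expected number of all such pairs is at most $T\sum_{t<T}G_t(a,a)$.

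## S2. Symmetry limits the number of timescales on which lineages reorganize

Fix $\varepsilon\le10^{-3}N^{-2}$ with $1/\varepsilon$ an integer, and set
$$\kappa=\varepsilon^{17},\qquad Q=\kappa^{-12},\qquad T_j=Q^j.$$
We call $j$ a *level*. The set $P_j=\{a:\lambda_a(T_j)\ge\varepsilon^4\}$ of persistent neurons is a union of types and decreases with $j$.

Write $a\sim_jb$ if $G_s(a,b)\ge\kappa$ and $G_{s'}(b,a)\ge\kappa$ for some $s,s'\le T_j$. This relation is reflexive, symmetric, invariant under symmetries and increasing in $j$. It is transitive at the cost of one level:
$$a\sim_jx\sim_jb\ \text{ and }\ a,b\in P_{j+1}\quad\Longrightarrow\quad a\sim_{j+1}b. \tag{S6}$$

Indeed, $G_s(a,b)\ge\kappa^2$ for some $s\le2T_j$. Put $L=\varepsilon T_{j+1}$. By (S5),
$$\sum_{i,i'<L}G_i(a,a)G_{i'}(b,b)\ge L^2\varepsilon^{16}/4.$$
Thus some $\sigma<2L$ has $\sum_{i\le\sigma}G_i(a,a)G_{\sigma-i}(b,b)\ge L\varepsilon^{16}/8$. Equation (S2) yields
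$$G_{\sigma+s}(a,b)\ge\varepsilon^{16}/16-\kappa^{-1}\sqrt{T_j/L}\ge\kappa,$$
and $\sigma+s\le T_{j+1}$. The reverse direction is identical.

We call a level $j\ge2$ *linking* if some $a,b\in P_{j+3}$ satisfy $a\sim_{j+1}b$ but not $a\sim_jb$.

**Lemma 2.** *There are at most $K(4+5\log_2N)$ linking levels.*

*Proof.* Let $a,b$ witness that $j$ is linking.

Suppose first that $a\sim_{j-1}b'$ for some $b'$ of the same type as $b$. Within this type, all $\sim_i$-neighborhoods have the same size $n_i$. The $\sim_{j-2}$-neighborhoods of $b$ and $b'$ are disjoint. Otherwise (S6) would give $b\sim_{j-1}b'$ and then $a\sim_jb$. On the other hand, $b\sim_{j+2}b'$. Within the type, both neighborhoods therefore lie in the $\sim_{j+3}$-neighborhood of $b$. Hence $n_{j+3}\ge2n_{j-2}$. For each type and each residue of $j$ modulo 5, this happens at most $\log_2N$ times.

Suppose next that no such $b'$ exists. Call two types related at level $i$ if some of their members are. By symmetry, this relation also obeys (S6). The types of $a$ and $b$ are distinct and unrelated at level $j-1$.

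Let $\alpha_i\le K$ be the largest number of types in $P_i$ that are pairwise unrelated at level $i$. It is nonincreasing in $i$. Take a family attaining $\alpha_{j+3}$. A member related at level $j-1$ to the type of $a$ or $b$ is related at level $j+2$ to the type of $a$. Two such members would be related at level $j+3$, so there is at most one. Remove it if it exists, and add the types of $a$ and $b$. This shows $\alpha_{j-1}\ge\alpha_{j+3}+1$. For each residue of $j$ modulo 4, this happens at most $K$ times. ∎

The relation $\sim_j$ ignores timing. Since activity may circulate in waves, we need a second quantity that records it. Fix a top level $J$ and one representative $c$ of each type. The following objects depend on $c$.

Let $j_c$ be the largest $j\le J$ with $\lambda_c(T_j)\ge\varepsilon$, and let $T_*=T_{j_c}$. Use an initial order attaining $\lambda_c(T_*)$, and let $\gamma$ be a lineage attaining $\Lambda_c(T_*)$. Define
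$$\mu(a)=\frac{E\,\#\{i:\gamma_i=a\}}{T_*},\qquad M_t(a,b)=\frac{E\,\#\{i:\gamma_i=a,\ \gamma_{i+t}=b\}}{T_*}.$$
Then $\mu(c)\ge\varepsilon$, $\mu(V)\le1$, and $\mu(a)\le\lambda_a(T_j)$ for $j\le j_c$. For every $B\subseteq V$,
$$M_t(a,b)\le G_t(a,b),\qquad\sum_bM_t(a,b)\le\mu(a),\qquad\sum_a\sum_{b\in B}M_t(a,b)\ge\mu(B)-\frac t{T_*}. \tag{S7}$$
The first inequality follows from (S4). The last holds because only the first $t$ points of $\gamma$ lack a predecessor on $\gamma$ at lag $t$.

A frequent transition of $\gamma$ must also be reversed. If $4\varepsilon^{-4}t\le T_*$, then
$$M_t(a,b)\ge\varepsilon^4\quad\Longrightarrow\quad M_{t'}(b,a)\ge\varepsilon^8/4\ \text{ for some }t'\le4\varepsilon^{-4}t. \tag{S8}$$
For $0\le k<4\varepsilon^{-4}$, consider the sets $A_k=\{i\in\mathbb Z:\gamma_{i+kt}=a,\ \gamma_{i+(k+1)t}=b\}$. Their expected sizes sum to at least $4T_*$, while their union has at most $2T_*$ elements. Hence $\sum_{k<l}E|A_k\cap A_l|\ge2T_*$. Some pair contributes at least $\varepsilon^8T_*/4$, which gives (S8) with $t'=(l-k-1)t$.

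Now define
$$\mathcal C_j=\{a:\mu(a)\ge\varepsilon^4,\ a\sim_jc\},\qquad\beta_j=\max_{s\le T_j}\ \mu\big(\{a\in\mathcal C_j:G_s(a,c)\ge\kappa^9\}\big).$$
Thus $\beta_j$ weighs the neurons related to $c$ that can activate it at one common lag. It is nondecreasing in $j$ and lies in $[\varepsilon,1]$.

We *mark* a level $j\le J$ in any of the following cases:

- $j\in\{0,1,J\}$;
- $j$ is linking;
- $j=j_c$ for some representative $c$;
- $\lfloor\log_{1.1}\beta_j\rfloor\ne\lfloor\log_{1.1}\beta_{j+1}\rfloor$ for some representative $c$.

By Lemma 2, there are $O(K\log(1/\varepsilon))$ marked levels, uniformly in $J$.

## S3. The response is flat between marked timescales

**Lemma 3.** *If the levels $u,\dots,v\le J$ are unmarked and $v\ge u+10$, then for every $z$,*
$$\rho_z(T_{u+3})-\rho_z(T_{v-5})\le2N\varepsilon. \tag{S9}$$

*Proof.* In steps 1–6, fix a representative $c$ with $\lambda_c(T_u)\ge\varepsilon$. Since $j_c$ is marked, $j_c>v$. We show that, with high probability, the activity left at time $T_{v-5}$ from a fully active start can still activate $c$ after a short fixed lag. Step 7 deduces (S9).

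*Step 1: the class of $c$ is closed.* All neurons with $\mu(a)\ge\varepsilon^4$ lie in $P_{v+1}$. As no level in $[u,v]$ is linking, $\mathcal C_j$ equals one set $\mathcal C$ for $u\le j\le v-1$. Also $\beta_{v-1}\le1.1\beta_u$. For each $a\in\mathcal C$, choose $t_a,t'_a\le T_u$ with $G_{t_a}(a,c)\ge\kappa$ and $G_{t'_a}(c,a)\ge\kappa$. We have
$$b\in\mathcal C,\quad t\le T_{v-3},\quad M_t(a,b)\ge\varepsilon^4\quad\Longrightarrow\quad a\in\mathcal C. \tag{S10}$$
Indeed, (S7) and (S8) give $\mu(a)\ge\varepsilon^4$ and $a\sim_{v-2}b$. Then (S6) gives $a\sim_{v-1}c$.

*Step 2: every long lag is nearly as good as the best short one.* For $T\in[2T_{u+1},T_{v-3}]$, let $A_T=\{a\in\mathcal C:G_T(a,c)\ge\kappa\}$. We claim that
$$\mu(A_T)\ge(1-2\varepsilon^2)\beta_u. \tag{S11}$$
Let the lag $s\le T_u$ and the set $B\subseteq\mathcal C$ attain $\beta_u$, and put $\sigma=T-s$. Let $I$ consist of those $i\in[0,\sigma]$ with $G_{\sigma-i}(c,c)\ge\varepsilon^2/4$. By (S5), $|I|\ge\varepsilon^2T_{u+1}/4$.

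For $b\in B$, apply (S2) to the connection $G_s(b,c)\ge\kappa^9$. For every $a$,
$$\frac{\varepsilon^2}{4|I|}\sum_{i\in I}G_i(a,b)\le G_T(a,c)+\sqrt{\frac{s}{\kappa^9|I|}}\le G_T(a,c)+\kappa.$$
If $G_T(a,c)<\kappa$, the average of $M_i(a,b)$ over $I$ is therefore at most $\varepsilon^4$. By (S10), the same holds if $a\notin\mathcal C$. Averaging (S7) over $I$ now gives
$$\beta_u-T/T_*\le\mu(A_T)+N^2\varepsilon^4.$$
Both error terms are at most $\varepsilon^3$, and $\beta_u\ge\varepsilon$. This proves (S11).

*Step 3: return times have nearly constant density.* Let $R_n=\{t:G_t(c,c)\ge\kappa^n\}$. These sets contain 0, increase with $n$ and satisfy $R_n+R_{n'}\subseteq R_{n+n'}$. Put $\nu=0.99\beta_u/\mu(\mathcal C)$. For every interval $W\subseteq[2T_{u+1},T_{v-3}]$ with $|W|\ge T_{u+1}$,
$$\nu|W|\le|R_2\cap W|\le|R_8\cap W|\le1.2\,\nu|W|. \tag{S12}$$

For the lower bound, $a\in A_T$ implies $T+t'_a\in R_2$. Count these pairs $(a,T)$ with weight $\mu(a)$, over those $T$ for which $T$ and $T+T_u$ both lie in $W$. By (S11),
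$$\mu(\mathcal C)\,|R_2\cap W|\ge(1-2\varepsilon^2)\beta_u\,(|W|-T_u).$$
For the upper bound, $t\in R_8$ and $a\in\mathcal C$ imply $G_{t+t_a}(a,c)\ge\kappa^9$. Counting these pairs with the same weights gives
$$\mu(\mathcal C)\,|R_8\cap W|\le\beta_{v-1}\,(|W|+T_u).$$

*Step 4: differences of return times have less than twice this density.* Let $\mathcal D$ be the set of differences of two elements of $R_6\cap[0,3T_{v-4}]$. For every interval $W\subseteq[0,T_{v-4}]$ with $|W|\ge T_{u+1}$,
$$|\mathcal D\cap W|\le1.6\,\nu|W|. \tag{S13}$$

Put $H=[T_{v-3}/4,\,T_{v-3}/2]$ and $X=R_2\cap H$. Let $g=t_1-t_2\in\mathcal D$. The sets $X+t_1$ and $X+t_2$ both lie in $R_8\cap(H+[0,3T_{v-4}])$. By (S12), this set has at most $1.25|X|$ elements. Hence $|X\cap(X+g)|\ge0.75|X|$. On the other hand,
$$\sum_{g\in W}|X\cap(X+g)|=\sum_{y\in X}|X\cap(y+W)|\le1.2\,\nu|W||X|.$$
These two bounds give (S13).

*Step 5: a long lag can be replaced by a short one.* Put $L=T_{u+2}$ and $B(t)=\{b:M_t(b,c)\ge\varepsilon^4\}$. We claim that for each $t\in[4L,T_{v-4}]$ there is $s\in[2L,3L]$ such that
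$$G_s(b,c)\ge\kappa^5\qquad\text{for all }b\in B(t). \tag{S14}$$

By (S12), choose $s\in[2L,3L]$ with $t-s\in R_2$. Each $b\in B(t)$ lies in $\mathcal C$ by (S10). The number
$$g=s-t_b=(t+t'_b)-(t-s+t'_b+t_b)$$
is an element of $R_2$ minus an element of $R_4$.

Let $W=[g/4,3g/4]$ and $X'=R_2\cap W$. Both $X'$ and $g-X'$ lie in $\mathcal D\cap W$, and each has at least $\nu|W|$ elements. By (S13) they intersect. Thus $g\in R_2+R_2\subseteq R_4$, and $G_s(b,c)\ge G_{t_b}(b,c)G_g(c,c)\ge\kappa^5$.

*Step 6: old activity meets one of the sets $B(t)$.* From now on, start $Y$ from $V$ and put $T'=T_{v-5}$. Consider the event that

- $\gamma_i=c$;
- $\gamma$ is defined at time $i-(\varepsilon^{-2}+1)T'$;
- $\gamma_{i-kT'}\in B(kT')$ for $1\le k\le\varepsilon^{-2}$.

Averaged over $0\le i<T_*$, its probability is at least
$$\varepsilon-(\varepsilon^{-2}+1)T'/T_*-\varepsilon^{-2}N\varepsilon^4\ge\varepsilon/2.$$
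Fix an $i$ for which it is at least $\varepsilon/2$. On this event, for each $k$, the process restarted from $V$ at time $i-(k+1)T'$ meets $B(kT')$ after $T'$ steps. These restarts use disjoint sets of variables $U$. Therefore
$$\prod_{k=1}^{\varepsilon^{-2}}P\big(Y_{T'}\cap B(kT')\ne\emptyset\big)\ge\varepsilon/2.$$
For some $k$, it follows that $P(Y_{T'}\cap B(kT')=\emptyset)\le\varepsilon^2\ln(2/\varepsilon)\le\varepsilon$.

The same bound holds at all earlier times, because $Y_t$ is stochastically decreasing. With the lag $s\le3L$ supplied by (S14) for $t=kT'$, we obtain
$$P\Big(P(c\in Y_i\mid Y_{i-s})\ge\kappa^5\Big)\ge1-\varepsilon\qquad(s\le i\le T'). \tag{S15}$$
By symmetry, (S15) holds for every neuron $c$ with $\lambda_c(T_u)\ge\varepsilon$, with a lag that depends only on its type.

*Step 7: long lineages almost always reach back to the start.* Put $T=T_{u+3}$ and $I=[T'-T,\,T'-1]$. The difference $\rho_z(T)-\rho_z(T')$ is the probability that $(z,T')$ has an ancestor at time $T'-T$ while $z\notin Y_{T'}$. Let $e_{c,i}$ be the probability that $(c,i)$ is an ancestor of $(z,T')$ while $z\notin Y_{T'}$. Then
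$$\rho_z(T)-\rho_z(T')\le\sum_{c\in V}\frac1T\sum_{i\in I}e_{c,i}.$$

If $\lambda_c(T_u)<\varepsilon$, the term for $c$ is at most $\lambda_c(T)<\varepsilon$.

Otherwise, use the functions $\psi_i$ with target $z$ and final time $T'$. The event defining $e_{c,i}$ requires $c\notin Y_i$. Since $Y_i$ is an initial segment, all its elements then precede $c$. Equation (S4) and submodularity give $e_{c,i}\le E\nabla_c\psi_i(Y_i)$. By (S15) and Lemma 1, the term for $c$ is at most $\varepsilon+\sqrt{3L/(\kappa^5T)}\le2\varepsilon$. Summing over $c$ proves (S9). ∎

*Proof of Theorem 1.* Take a maximal run $u,\dots,v$ of unmarked levels with $v\ge u+10$. For $1/T_{v-6}\le h\le1/T_{u+4}$, Eq. (S3) gives
$$\rho_z(T_{v-5})-N\sqrt{2/Q}\ \le\ r_z(h)\ \le\ \rho_z(T_{u+3})+N/Q.$$
By Lemma 3, $r_z$ rises by at most $3N\varepsilon$ over this entire interval of inputs. The same holds for $h\ge Q$, where $1-r_z(h)\le e^{-Q}$.

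An octave above $1/T_J$ that is not contained in one of these flat intervals lies within a factor $Q^{12}$ of $1/T_j$ for some marked $j$. The number of such octaves is at most
$$\mathcal N=O\big(K\log(1/\varepsilon)\log Q\big)=O\big(K\log^2(1/\varepsilon)\big),$$
where $\mathcal N$ does not depend on $J$.

There are $O(K\log(1/\varepsilon))$ flat intervals. Over all of them together, $\sum_zr_z$ rises by $O(N^3\varepsilon\log(1/\varepsilon))$. This is at most $\delta$ if we choose $1/\varepsilon=\lceil(C_0N/\delta)^6\rceil$ with a large absolute constant $C_0$.

The rises of $\sum_zr_z$ over all octaves are nonnegative and sum to at most $N$. Let $\mathcal L$ index the $\mathcal N$ largest. We have shown that the total rise over octaves above $1/T_J$ exceeds the sum over $\mathcal L$ by at most $\delta$. Letting $J\to\infty$ proves Eq. (4). ∎

The bound for an observation window of $\tau$ steps follows from the same coupling. Stationary trajectories at inputs $h$ and $2h$ differ in that window with probability at most $\sum_x[r_x(2h)-r_x(h)]+Nh\tau$. For $h\le\delta/(2N\tau)$, apply Theorem 1 with $\delta/2$. For $h\ge\ln(N\tau/\delta)$, both trajectories are fully active except with probability at most $\delta$. Only $O(\log(2N\tau/\delta))$ octaves lie in between.

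## S4. Ensembles of weighted hypercubes attain the bound

Let $k$ be large, $n=2^k$ and $p=n^{-40}$. For $0\le j\le k$, we build a branching network on $V_j=\{0,1\}^j$. Every neuron has self-weight $w_0$. Two neurons that differ only in coordinate $l$ are coupled in both directions with weight $w_l$.

We realize the dynamics by drawing an arrow along each synapse at each time, independently, with probability equal to its weight. Activity follows the arrows. For the undriven network on $V_j$, define

- $q_j(t)$, the probability of being silent at time $t$ when started fully active;
- $e_j(t)$, the probability of not being fully active at time $t$ when started from one neuron;
- $t_j=\min\{t:q_j(t)\ge p\}$.

Any integer $t_0\ge1/p$ can be prescribed by choosing $w_0=(1-p)^{1/t_0}$. The other weights are defined recursively by
$$w_{j+1}=\frac1{8nt_j}. \tag{S16}$$

We first record a regeneration inequality. If $e_j(s)\le p^{2/5}$, then
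$$q_j(t+t')\le q_j(t)+q_j(t'+5s)+p^2. \tag{S17}$$
This is immediate for $t<5s$. Otherwise, the probability of surviving to time $t$ without being fully active at any of the times $t-4s,\dots,t-s,t$ is at most $e_j(s)^5\le p^2$. If the process is fully active at one of these times, it thereafter contains the process restarted from $V_j$ at time $t-5s$. The latter is silent by time $t+t'$ with probability $q_j(t'+5s)$.

**Lemma 4.** *For sufficiently large $k$ and $0\le j<k$,*
$$n^{20}\,t_j<t_{j+1}\le4t_j/p. \tag{S18}$$

*Proof.* We simultaneously construct times $s_j$ satisfying
$$10s_j<t_j,\qquad e_j(s_j)\le10^jp^{1/2}\le p^{2/5}.$$
For $j=0$, take $s_0=1$. Suppose that $s_j$ has been constructed. Apply (S17) repeatedly with $t'=\lfloor t_j/2\rfloor$. Each step adds less than $2p$, so
$$q_j(t)\le8p\,t/t_j\qquad(t\ge t_j). \tag{S19}$$

Set $s_{j+1}=n^2t_j+2s_j\le2n^2t_j$, and let $t\in[s_j,s_{j+1}]$. A process on $V_j$ started from one neuron dies by time $t$ with probability at most $e_j(s_j)+q_j(t)$. If it is alive at time $t-s_j$, it fails to be fully active at time $t$ with probability at most $e_j(s_j)$. Thus
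$$e_j(t)\le2e_j(s_j)+16n^2p.$$

View $V_{j+1}$ as two copies of $V_j$, and start from a neuron $x$. Except with probability $e^{-n/8}\le p$, there is an arrow from $x$ to the other copy at some time $i\in[s_j,\,s_j+n^2t_j)$. Condition on the first such time. The whole cube is fully active at time $s_{j+1}$ if three events occur, each using only arrows within the copies:

- the copy containing $x$ is fully active at time $i$;
- it is also fully active at time $s_{j+1}$;
- the other copy, started from the endpoint of the arrow, is fully active at time $s_{j+1}$.

Consequently,
$$e_{j+1}(s_{j+1})\le p+6e_j(s_j)+48n^2p\le10^{j+1}p^{1/2}.$$

Removing the connections between the copies shows that $q_{j+1}\le q_j^2$. Apply (S17) on $V_{j+1}$ with $t'=5s_{j+1}\ge t_j$. By (S19), each step adds at most $(160n^2p)^2+p^2\le n^5p^2$. Hence $q_{j+1}(n^{20}t_j)\le n^{25}p^2<p$. This gives the lower bound in (S18), and also $10s_{j+1}<t_{j+1}$.

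Finally, with probability at least $1/2$ there is no arrow between the copies for $t_j$ steps. Thus $q_{j+1}(t_j)\ge p^2/2$. Over $4/p$ such periods, the survival probability is at most $e^{-2p}\le1-p$. This gives the upper bound. ∎

*Proof of Theorem 2.* Let $S$ be the total number of spikes in an undriven avalanche started from one neuron of $V_k$. Fix $j<k$ and first use only the arrows inside that neuron's $j$-dimensional subcube.

The process started fully active is the union of the $2^j$ single-neuron avalanches. By symmetry, each of them is alive at time $t_j-1$ with probability at least $(1-p)/2^j\ge1/(2n)$. It then dies within another $t_j$ steps with probability at least $p$.

By (S16) and (S18), $\sum_{l>j}w_l\le2w_{j+1}$. Independently of the inner arrows, no arrow leaves the subcube during the first $2t_j$ steps with probability at least $1/2$. Therefore
$$P(t_j\le S\le2nt_j)\ge\frac p{4n}. \tag{S20}$$

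In the driven stationary state, a neuron is silent exactly when no input arrives at any space-time point joined to it by a path of arrows, including itself. Since the weights are symmetric, the number of these points has the law of $S$. Hence $r_x(h)=1-Ee^{-hS}$.

Let $1/(2nt_{j+1})\le h\le1/(2nt_j)$. On the event in (S20), we have $p/(8n)\le hS\le1$. Since $e^{-y}(1-e^{-y})\ge y/5$ for $0\le y\le1$,
$$r_x(2h)-r_x(h)=E\left[e^{-hS}(1-e^{-hS})\right]\ge\frac{p^2}{160n^2}\ge p^3. \tag{S21}$$
As $j$ varies, this covers all $h$ between $1/(2nt_k)$ and $1/(2nt_0)$.

One member of the ensemble consists of $p^{-7}$ independent copies of the cube. It is homogeneous and has $n^{281}$ neurons. Observe one neuron per copy, and compare the active fraction with the midpoint of $r_x(h)$ and $r_x(2h)$. By Hoeffding's inequality and (S21), this test errs under either input with probability at most $e^{-1/(2p)}$. The total variation distance is thus at least $1-2e^{-1/(2p)}$, which exceeds $\delta$ for large $k$.

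Now take $K$ members, choosing $t_0$ for each to equal $t_k$ of the previous one. Their discriminable intervals join without gaps. By Lemma 4, the ratio of the endpoints of their union is at least $n^{20kK}=2^{20k^2K}$. With $k=\lfloor\log_2(N/K)/281\rfloor$, the ensemble has at most $N$ neurons and discriminates at least $20k^2K$ consecutive octaves. ∎

Each member can also be made connected. At the finitely many inputs involved, $\pi_h$ depends continuously on the weights. Adding sufficiently weak uniform synapses within each member therefore preserves the conclusion.

## S5. Inhibition removes the bound

The monotonicity in Eq. (2) excludes negative feedback, and Theorem 1 fails when such feedback is allowed. Let $A=|Y|$, and consider the homogeneous network with $f_x(Y)=0$ for $x\notin Y$ and
$$f_x(Y)=1-\eta\,2^A\,\frac{N-A+1}{A}\qquad(x\in Y).$$
Here $\eta$ is a sufficiently small power of two.

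Set $h=\eta2^\ell$ and let $\eta\to0$ at fixed $N$ and $\ell$. Simultaneous changes of two neurons have probability of order $\eta^2$. The stationary law of $A$ therefore converges to that of the birth–death chain with birth rate $2^\ell(N-A)$ and death rate $2^A(N-A+1)$. Detailed balance gives
$$P(A)\propto2^{-(A-\ell)(A-\ell+1)/2},\qquad0\le A\le N.$$

Apart from truncation at $0$ and $N$, doubling the input shifts this distribution by one. The total variation distance between a unimodal distribution on $\mathbb Z$ and its unit shift equals its largest probability, which here exceeds $0.3$. The truncation changes this distance by less than $0.05$ when $\ell$ is more than a fixed constant away from $0$ and $N$. For sufficiently small $\eta$, this network of one type thus has $D_{1/4}\ge N-O(1)$.
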